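\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\eps}{\epsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\ast}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\diam}{\mathrm{diam}}

\title{\bf Sharp Instance-Optimal Bounds for Manifold-Based Signal Recovery from Noisy Compressive Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal near a low-dimensional manifold can be recovered from a small number of random linear measurements. If $r$ is its distance to the manifold and $\sigma$ is the norm of the measurement noise, the instance-optimal bounds of Wakin and of Eftekhari and Wakin give an error of about $r+2\sigma$, plus a term that does not vanish with $r$ and $\sigma$. We show that one convex correction of their estimate has squared error at most
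$$ r^2+\big((1+\eps)\sigma+\eps r\big)^2 . $$
Thus the extra term disappears, the noise constant falls from two to one, and the two errors add in squares. The noise may depend on the measurement matrix, and the decoder knows neither $r$ nor $\sigma$. The bound holds with probability $1-\rho$ from $O((K+H+\log(1/\rho))/\eps^2)$ measurements, where $K$ is the dimension of the manifold and $H$ is the logarithm of its normalized volume. Lower bounds for arbitrary decoders show that both the error formula and this number of measurements are optimal, up to constant factors in $\eps$. We also treat non-differentiable manifolds and sharpen the known bounds for parameter estimation.
\end{abstract}

\noindent{\bf Keywords.} Manifolds, Compressive Sensing, instance optimality, worst-case noise, aggregation, parameter estimation.

\medskip
\noindent{\bf AMS Subject Classification.} 53A07, 60B20, 62H12, 94A12.

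\section{Introduction}

\subsection{Concise models and compressive measurements}

Many signals $x\in\real^N$ are governed by only $K\ll N$ quantities, such as an arrival time or the pose of a camera. A family of such signals often lies close to a $K$-dimensional manifold $\man\subset\real^N$. Compressive Sensing (CS) takes advantage of this by recording only $y=\Phi x+\eta$, where $\Phi$ is a random $M\times N$ matrix with $M\ll N$ and $\eta$ is noise. Baraniuk and Wakin~\cite{BW} showed that $\Phi$ nearly preserves all distances on $\man$ once $M$ is proportional to $K$, up to logarithmic factors.

\subsection{Signal understanding from noisy measurements}

Let $\xs$ be a point of $\man$ nearest to $x$. We study two questions.
\begin{itemize}
\item[Q1.] {\em Recovery:} How well can $x$ be estimated from $y$, in terms of the model error $\norm{x-\xs}$ and the noise level $\norm{\eta}$?
\item[Q2.] {\em Parameter estimation:} How well can $\xs$ be located on $\man$?
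\end{itemize}
Wakin~\cite{W}, and later Eftekhari and Wakin~\cite{EW}, analyzed the point $\xh\in\man$ that best fits $y$. Their answer to Q1 has leading terms $\norm{x-\xs}+2\norm{\eta}$, and their answer to Q2 has leading terms $4\norm{x-\xs}+4\norm{\eta}$.

\subsection{Manifold models compared with linear models}

If $\man$ is a linear subspace, much more is true. The model error is orthogonal to $\man$, the estimation error lies in $\man$, and least squares recovers $x$ to within about $(\norm{x-\xs}^2+\norm{\eta}^2)^{1/2}$. Our main result, Theorem~\ref{thm:main}, says that {\em every} manifold admits this accuracy. It holds however large the two errors are compared with the curvature scale of $\man$, and it needs fewer measurements, in order of magnitude, than the results of~\cite{W,EW}. We also prove matching lower bounds. For Q2, we reduce the leading constants from $(4,4)$ to $(\eps,1)$.

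\subsection{Paper organization}

Section~\ref{sec:cs} reviews related work. Section~\ref{sec:man} recalls the known results for manifolds and defines our estimate. Section~\ref{sec:det} gives a deterministic bound, and Section~\ref{sec:prob} gives the probabilistic bounds and their converses. Section~\ref{sec:concl} concludes, and the appendices contain the proofs. Throughout, $\norm{\cdot}$ is the $\ell_2$ norm, and $c,C$ are positive absolute constants that may change from line to line.

\section{Instance-Optimal Compressive Sensing}\label{sec:cs}

\subsection{Sparse and general models}

We call $\Phi$ {\em Gaussian} if its entries are independent $\mathcal N(0,1/M)$ variables. We call it a {\em random orthoprojector} if $\Phi=\sqrt{N/M}\,\Xi$, where $M\le N$ and $\Xi$ is uniformly distributed among matrices with orthonormal rows.

For sparse models, Cohen, Dahmen, and DeVore~\cite{CDD} showed that an $\ell_2$ instance-optimal bound valid for all $x$ at once requires $M\ge cN$, while a bound in probability for each fixed $x$ does not. Bourrier et al.~\cite{BDPPG} and Keriven and Gribonval~\cite{KG} extended this theory to general models. By~\cite[Theorem 1]{KG}, if $\Phi$ contracts distances on the model by a factor of at most $\alpha$, then the best-fitting model point has noise constant $2\alpha$, whereas only $\alpha$ is shown to be necessary. Without noise, Indyk and Naor~\cite{IN} showed that random projections preserve approximate nearest neighbors in doubling sets. Noise independent of $\Phi$ is known to be less harmful than worst-case noise; see~\cite{OTH} for convex constraints.

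\subsection{Estimates outside the model}

The factor two cannot be avoided by estimates confined to $\man$. Suppose $\man$ consists of two tiny circles through distant points $z_+$ and $z_-$. The observation $\Phi(z_++z_-)/2$ can come from either point with noise of norm about $\norm{z_+-z_-}/2$, yet every point of $\man$ is about $\norm{z_+-z_-}$ away from one of them.

Two ways of leaving the model are known. One extends the inverse of $\Phi|_\man$ by Kirszbraun's theorem, as is done for sparse signals in~\cite{CDPW}. This gives noise constant one for $x\in\man$, but for general $x$ it yields $2\norm{x-\xs}+\norm{\eta}$. The other is statistical aggregation, which combines model elements to obtain oracle inequalities with leading constant one and fast rates under random noise~\cite{A,LM,DRZ,LRS}.

Our estimate borrows its two-stage form from Audibert's star estimator~\cite{A}, and the use of penalized mixtures from $Q$-aggregation~\cite{DRZ}. Controlling $\Phi$ on convex combinations of secants is an idea from terminal embeddings~\cite{NN,IR}. What is new is a penalty, and an analysis, that are sharp for the model error and for worst-case noise simultaneously.

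\section{Compressive Measurements of Signals Near a Manifold}\label{sec:man}

\subsection{Manifold models}

By a {\em manifold} we mean a smooth compact submanifold $\man\subset\real^N$ without boundary, of dimension $K\ge1$. We write $V$ for its volume and $d_\man$ for its geodesic distance.

\begin{definition}{\em\cite{F,NSW}}
The {\em condition number} of $\man$ is $1/\tau$, where $\tau$ is the largest number such that every point at distance less than $\tau$ from $\man$ has a unique nearest point in $\man$.
\end{definition}

With $\omega_K$ the volume of the unit ball of $\real^K$, we put
$$ H=\max\Big\{0,\ \log\frac{V}{\omega_K\tau^K}\Big\}. $$
A circle of any radius, for example, has $K=1$ and $H=\log\pi$.

\subsection{Secants and stable embeddings}

The {\em Gaussian width} of a bounded set $\cS$ is $w(\cS)=\E\sup_{u\in\cS}|\ip{g}{u}|$, where $g$ is a standard Gaussian vector. Let $U$ be the closure of the set of unit secants $(z-z')/\norm{z-z'}$ with $z\ne z'$ in $\man$.

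\begin{thm}{\em\cite{IST} (see also \cite[Theorem 2.1]{IR})}\label{thm:width}
Let $\man$ be a manifold and let $\alpha=41^KV/(\omega_K\tau^K)$. Then $w(U)^2\le128(\log(\alpha^2+3^K\alpha)+4K)$. In particular, $w(U)^2\le C(K+H)$.
\end{thm}

For recovery we need only the secants that start at $\xs$. For $\sigma\ge0$, define (with $0/0=0$)
$$ U_\sigma(\xs)=\Big\{\frac{z-\xs}{\norm{z-\xs}+\sigma}:\ z\in\man\Big\}. $$
Each element is a member of $U$ scaled by a factor in $[0,1]$, so $w(U_\sigma(\xs))\le w(U)$.

\subsection{Estimates of the signal and its parameter}

We separate two kinds of noise and write
\begin{equation}\label{eq:y}
y=\Phi x+\xi+\eta .
\end{equation}
The vector $\xi$, like $x$, is fixed before $\Phi$ is drawn. The vector $\eta$ is arbitrary and may depend on $\Phi$. Let
\begin{equation}\label{eq:ls}
\xh\in\arg\min_{z\in\man}\norm{y-\Phi z},\qquad \xs\in\arg\min_{z\in\man}\norm{x-z}.
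\end{equation}
The result we improve is the following.

\begin{thm}{\em\cite[Theorem 5]{W}}\label{thm:wakin}
Fix $x\in\real^N$ and $\eps,\rho\in(0,1)$, and let $\xi=0$. Let $\Phi$ be a random orthoprojector with $M=O(\eps^{-2}K\log(NVR_0/(\tau\eps))\log(1/\rho))$ rows, where $R_0$ is the geodesic covering regularity of $\man$. With probability at least $1-\rho$,
$$ \norm{x-\xh}\le(1+0.25\eps)\norm{x-\xs}+(2+0.32\eps)\norm{\eta}+\frac{\eps^2\tau}{936N}. $$
\end{thm}

The strongest later version we know of is due to Eftekhari and Wakin~\cite[Theorem 4]{EW}. For Gaussian $\Phi$ with $M$ of order $\eps^{-2}(K\log(1/\eps)+H+\log(1/\rho))$, it has the form
\begin{equation}\label{eq:ew}
\begin{split}
\norm{x-\xh}\le{}&\min\Big\{(1+O(\eps))\norm{x-\xs}+O(\eps\tau),\ O\big(\sqrt{N/M}\big)\norm{x-\xs}\Big\}\\
&+(2+O(\eps))\norm{\eta}.
\end{split}
\end{equation}
Iwen and Maggioni~\cite{IM} give a practical algorithm with larger constants.

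We add a second stage to (\ref{eq:ls}). Let $R=\norm{y-\Phi\xh}$. For a probability measure $\mu$ on $\man$, let
$$ m(\mu)=\int z\,d\mu(z),\qquad A(\mu)=\int\norm{z-\xh}\,d\mu(z). $$
Given $\delta>0$, our estimate is
\begin{equation}\label{eq:est}
\xt=m(\widetilde\mu),\qquad
\widetilde\mu\in\arg\min_\mu\ \norm{y-\Phi m(\mu)}^2+2\delta\,\big(R+A(\mu)\big)^2 .
\end{equation}
This program is convex. It has a solution for every nonempty compact set $\man$, because $(m(\mu),A(\mu))$ ranges over a compact convex set. All our upper bounds hold for every choice of minimizers in (\ref{eq:ls}) and (\ref{eq:est}).

\section{A deterministic bound in $\ell_2$}\label{sec:det}

The estimate (\ref{eq:est}) is accurate whenever $\Phi$ nearly preserves certain inner products.

\begin{thm}\label{thm:det}
Let $\man\subset\real^N$ be any nonempty compact set, let $0<\delta\le1/400$ and $\sigma\ge0$, and put $f=\Phi(x-\xs)+\xi$. Suppose that for all $u,u'\in U_\sigma(\xs)$,
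\begin{equation}\label{eq:hyp}
|\ip{\Phi u}{\Phi u'}-\ip{u}{u'}|\le\delta,\qquad
|\ip{f}{\Phi u}-\ip{x-\xs}{u}|\le\delta\norm{f}.
\end{equation}
Then for every $\eta$ with $\norm{\eta}\le\sigma$,
$$ \norm{x-\xt}^2\le\norm{x-\xs}^2+\big((1+140\delta)\sigma+15\delta\norm{f}\big)^2 . $$
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:det}.

\medskip
Let us explain the penalty. Projection onto a convex set obeys a Pythagorean inequality, so one would like to fit $y$ over the convex hull of $\man$. That hull can have dimension $N$, however, and $\Phi$ may distort it badly. The distortion of a mixture $\mu$ has two parts. One comes from the model error and is linear in $A(\mu)$, and the other comes from $\Phi$ itself and is quadratic in $A(\mu)$. The penalty pays for both, with the observed residual $R$ standing in for the unknown $\norm f$. The noise can make $R$ much smaller than $\norm f$, but only by spending part of its norm on cancelling $f$, and the proof recovers that amount.

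Theorem~\ref{thm:det} also gives a bound for all $x$ at once. Suppose an orthoprojector satisfies the first condition in (\ref{eq:hyp}) on all of $U$, and let $y=\Phi x$. Regarding $\xs$ as the signal and $\Phi(x-\xs)$ as the noise $\eta$, we obtain
$$ \norm{x-\xt}\le\big(1+(1+140\delta)\sqrt{N/M}\big)\norm{x-\xs}. $$
The corresponding factor in~\cite[Theorem 4]{W} grows like $2\sqrt{N/M}$.

\section{Sharp probabilistic instance-optimal bounds in $\ell_2$}\label{sec:prob}

\subsection{Signal recovery}

We now state the main result.

\begin{thm}\label{thm:main}
Let $\man$ be a manifold. Fix $x\in\real^N$, $\xi\in\real^M$, and $\eps,\rho\in(0,1)$. Let $\Phi$ be Gaussian or a random orthoprojector, with
\begin{equation}\label{eq:meas}
M\ge C\,\frac{K+H+\log(2/\rho)}{\eps^2}.
\end{equation}
Define $y$ by (\ref{eq:y}) and $\xt$ by (\ref{eq:est}) with $\delta=\eps/400$. With probability at least $1-\rho$, for all $\eta\in\real^M$ simultaneously,
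\begin{equation}\label{eq:main}
\norm{x-\xt}^2\le\norm{x-\xs}^2+\Big((1+\eps)\norm{\eta}+\eps\norm{x-\xs}+\eps\norm{\xi}\Big)^2 .
\end{equation}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:main}.

\medskip
To compare with Theorem~\ref{thm:wakin} and (\ref{eq:ew}), take $\xi=0$. Then (\ref{eq:main}) implies
$$ \norm{x-\xt}\le(1+2\eps)\sqrt{\norm{x-\xs}^2+\norm{\eta}^2}. $$
There is no additive term and no dependence on $N$. When the two errors have equal size, the leading constant drops from $3$ to $\sqrt2$. Noise independent of $\Phi$ enters (\ref{eq:main}) only with the coefficient $\eps$. Without noise the squared factor is $1+\eps^2$, the fast rate familiar from aggregation, and the same estimate attains it without being told that the noise is absent.

Smoothness is used only through Theorem~\ref{thm:width}, and we can do without it.

\begin{thm}\label{thm:general}
Let $\man\subset\real^N$ be any nonempty compact set and let $\sigma\ge0$. Theorem~\ref{thm:main} remains true with $K+H$ replaced by $w(U_\sigma(\xs))^2$ in (\ref{eq:meas}) and $\norm\eta$ replaced by $\max\{\norm\eta,\sigma\}$ in (\ref{eq:main}). Moreover, if $\sigma>0$ and every ball of $\man$ (in the Euclidean metric) is covered by $2^D$ balls of half the radius, where $D\ge1$, then
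\begin{equation}\label{eq:doubling}
w(U_\sigma(\xs))^2\le C\big(D+\log\log(3+\diam(\man)/\sigma)\big).
\end{equation}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:main}.

\medskip
The estimate does not depend on $\sigma$. Theorem~\ref{thm:general} covers manifolds with boundary, and also the non-differentiable manifolds left for future work in~\cite{W}. For instance, suppose $\norm{x_\theta-x_{\theta'}}$ is comparable to $\norm{\theta-\theta'}^{1/2}$ for parameters in a compact subset of $\real^K$, the scaling typical of images with moving edges. Then $D=O(K)$, although no finite condition number need exist.

\subsection{Parameter estimation}

For Q2 the estimate must lie on $\man$. Close to the manifold, the first stage $\xh$ already behaves as it would for a subspace.

\begin{thm}\label{thm:param}
Under the hypotheses of Theorem~\ref{thm:main}, put $b=(1+\eps)\norm{\eta}+\eps\norm{x-\xs}+\eps\norm{\xi}$. With probability at least $1-\rho$, for all $\eta$ such that $\norm{x-\xs}+b\le\tau/4$,
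$$ d_\man(\xh,\xs)\le\frac{b}{1-(\norm{x-\xs}+b)/\tau}. $$
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:param}.

\medskip
For the same estimate, \cite[Theorem 6]{W} gives $(4+0.5\eps)\norm{x-\xs}+(4+0.64\eps)\norm\eta$ plus an additive term. It assumes $1.16\norm\eta+\norm{x-\xs}\le\tau/5$, which implies our condition when $\xi=0$ and $\eps\le1/4$. In Theorem~\ref{thm:param} the contribution of the model error tends to zero as $M$ grows. If $\man$ is isometric to its parameter space, the same bound holds for the parameter itself.

\subsection{Optimality}

A {\em decoder} is any Borel map $\Delta$ from pairs $(\Phi,y)$ to $\real^N$. We take $\xi=0$. First, the formula (\ref{eq:main}) cannot be improved on any connected model.

\begin{thm}\label{thm:lower1}
Let $\man$ be compact and connected, and let $\Phi$ be Gaussian with $N\ge4M$. Let $\eps\in(0,1)$, $\sigma>0$, and $0\le r\le\sqrt M\sigma$, and suppose $(1+\eps)\sigma+\eps r\le\diam(\man)/2$. For every decoder $\Delta$ there is a fixed $x$ with $\norm{x-\xs}\le r$ such that, with probability at least $e^{-6\eps^2M}/120$, some $\eta$ with $\norm\eta\le\sigma$ gives
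$$ \norm{x-\Delta(\Phi,\Phi x+\eta)}^2\ge\Big(1-\frac{2M}{N}\Big)r^2+\big((1+\eps)\sigma+\eps r\big)^2 . $$
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:lower1}.

\medskip
Here the decoder may even know $r$ and $\sigma$. Once $M\ge C(K+H)/\eps^2$, Theorem~\ref{thm:main} says that our estimate exceeds this error level, with $1$ in place of $1-2M/N$, with probability at most $2e^{-c\eps^2M}$. For $N\gg M$ the two results therefore match up to constant factors in $\eps$.

Second, the count (\ref{eq:meas}) is needed even for signals on the manifold.

\begin{thm}\label{thm:lower2}
Let $\man$ be a manifold, let $\Phi$ be Gaussian, and let $\eps,\rho\in(0,1/100]$. Suppose some decoder satisfies, for each fixed $x\in\man$ with probability at least $1-\rho$,
\begin{equation}\label{eq:good}
\norm{x-\Delta(\Phi,\Phi x+\eta)}\le(1+\eps)\norm\eta\quad\mbox{for all }\eta .
\end{equation}
Then $M\ge c(K+\log(1/\rho))/\eps^2$. For all $K,n\ge1$ and $N\ge\max\{n,K+1\}$, there is a $K$-dimensional manifold with $\log n\le H\le\log n+\log(2K+2)$ for which the same assumption forces $M\ge c(K+H+\log(1/\rho))/\eps^2$.
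\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:lower2}.

\medskip
An orthoprojector with $M=N$ is an isometry, so lower bounds for that ensemble require large $N$. Any fixed number of its columns converges in total variation to a Gaussian matrix as $N\to\infty$~\cite{DEL}. The obstructions in Theorems~\ref{thm:lower1} and~\ref{thm:lower2} therefore persist for orthoprojectors when the manifold and signals are padded with sufficiently many zero coordinates.

\section{Conclusions and future work}\label{sec:concl}

With the right decoder, a manifold model has the same error formula as a linear model. Its geometry affects only the number of measurements.

Two questions remain. We make no claim about running time: the first stage is the nonconvex search already used in~\cite{W}, and the second, though convex, ranges over measures on $\man$. Fast implementations for particular manifolds would be valuable. Also, the term $H$ is necessary for some manifolds but need not be for all, and it would be interesting to find the exact number of measurements for each individual manifold.

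\appendix

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Write
$$ h=x-\xs,\qquad v=\xh-\xs,\qquad d=\xt-\xs,\qquad q=y-\Phi\xt, $$
$$ A=A(\widetilde\mu),\qquad L=\norm v+\sigma,\qquad \lambda=2\delta(R+A),\qquad t=\norm{q-f}. $$
We must bound $E:=\norm{x-\xt}^2-\norm h^2=\norm d^2-2\ip hd$. Note that
\begin{equation}\label{eq:id}
y-\Phi\xs=f+\eta=q+\Phi d .
\end{equation}

{\em Step 1: optimality conditions.} Comparing $\widetilde\mu$ with the point mass at $\xh$ in (\ref{eq:est}) gives $\norm q\le R$. Comparing $\xh$ with $\xs$ in (\ref{eq:ls}) gives $R\le\norm{f+\eta}$. Hence
\begin{equation}\label{eq:fR}
\norm f\le R+t,\qquad R\le\norm f+\sigma .
\end{equation}
For $z\in\man$, the derivative of the objective in (\ref{eq:est}) from $\widetilde\mu$ toward the point mass at $z$ is nonnegative. That is,
$$ \ip{q}{\Phi(\xt-z)}+\lambda(\norm{z-\xh}-A)\ge0 . $$
Taking $z=\xs$ and then $z=\xh$, we get
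\begin{equation}\label{eq:kkt}
\zeta:=\ip q{\Phi d}+\lambda(\norm v-A)\ge0,\qquad
\ip q{\Phi v}\le\ip q{\Phi d}-\lambda A\le\zeta .
\end{equation}
Put $T=\sqrt{t^2+2\zeta}$.

{\em Step 2: the penalty absorbs the distortion.} Write $z-\xs=(\norm{z-\xs}+\sigma)u_z$ with $u_z\in U_\sigma(\xs)$. Then
$$ d=\int(\norm{z-\xs}+\sigma)\,u_z\,d\widetilde\mu(z),\qquad \int(\norm{z-\xs}+\sigma)\,d\widetilde\mu(z)\le L+A . $$
Integrating (\ref{eq:hyp}) therefore gives
$$ E\le\norm{\Phi d}^2-2\ip f{\Phi d}+\delta(L+A)^2+2\delta\norm f(L+A). $$
By (\ref{eq:id}), $\eta=\Phi d+(q-f)$. Expanding $\norm\eta^2$ and using (\ref{eq:kkt}),
$$ \norm{\Phi d}^2-2\ip f{\Phi d}=\norm\eta^2-t^2-2\ip q{\Phi d}\le\sigma^2-T^2+4\delta(R+A)(L-A). $$
By (\ref{eq:fR}) and $t\le T$,
$$ 2\norm f(L+A)\le2R(L+A)+T^2+(L+A)^2 . $$
Combining the last three displays,
$$ E\le\sigma^2-(1-\delta)T^2+\delta\big[4A(L-A)+2(L+A)^2\big]+\delta R\,(6L-2A). $$
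The bracket equals $10L^2-2(A-2L)^2$, so
\begin{equation}\label{eq:E}
E\le\sigma^2-(1-\delta)T^2+10\delta L^2+6\delta RL .
\end{equation}

{\em Step 3: the first-stage error is controlled by $\sigma$ and $T$.} Expand $\norm{y-\Phi\xh}^2\le\norm{y-\Phi\xs}^2$. Using (\ref{eq:id}), (\ref{eq:kkt}), and $\norm{\Phi d}\le\sigma+t$, we find
$$ \norm{\Phi v}^2\le2\ip{q+\Phi d}{\Phi v}\le2\zeta+2(\sigma+t)\norm{\Phi v}. $$
Thus $\norm{\Phi v}\le2\sigma+2t+\sqrt{2\zeta}\le2\sigma+\sqrt5\,T$. Since $v=Lu_{\xh}$, (\ref{eq:hyp}) gives $\norm v\le\norm{\Phi v}+\sqrt\delta L$. As $\sqrt\delta\le1/20$,
$$ L\le\tfrac{20}{19}\big(3\sigma+\sqrt5\,T\big)\le4\sigma+3T,\qquad L^2\le25(\sigma^2+T^2). $$

{\em Step 4: conclusion.} Insert these bounds in (\ref{eq:E}), use $1-251\delta\ge9/25$, and maximize over $T$:
\begin{align*}
E&\le(1+250\delta)\sigma^2+24\delta R\sigma+18\delta RT-\tfrac9{25}T^2\\
&\le(1+250\delta)\sigma^2+24\delta R\sigma+225\delta^2R^2\\
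&\le\big((1+125\delta)\sigma+15\delta R\big)^2 .
\end{align*}
The theorem follows from $R\le\norm f+\sigma$. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{app:main}

We use the matrix deviation inequality~\cite{LMPV}, in the form of \cite[Theorem 9.1.1 and Exercise 9.1.8]{V}. If $\Gamma$ has $n$ rows and independent $\mathcal N(0,1/n)$ entries, $\cS$ is bounded, and $s\ge0$, then with probability at least $1-2e^{-s^2}$,
\begin{equation}\label{eq:dev}
\sup_{u\in\cS}\big|\norm{\Gamma u}-\norm u\big|\le\frac C{\sqrt n}\Big(w(\cS)+s\sup_{u\in\cS}\norm u\Big).
\end{equation}

\begin{lemma}\label{lem:ip}
Let $\cS$ lie in the unit ball of $\real^N$, and fix $\xi\in\real^M$ and $\delta',\rho\in(0,1)$. Let $\Phi$ be Gaussian or a random orthoprojector with $M\ge C(w(\cS)^2+\log(2/\rho))/\delta'^2$. With probability at least $1-\rho$, for all $u,u'\in\cS$,
$$ |\ip{\Phi u}{\Phi u'}-\ip u{u'}|\le\delta',\qquad |\ip\xi{\Phi u}|\le\delta'\norm\xi . $$
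\end{lemma}

\noindent{\bf Proof:} Let $\cS'=(\cS+\cS)\cup(\cS-\cS)$, which has radius at most $2$ and width at most $2w(\cS)$. By polarization, the first claim holds if $|\norm{\Phi u}-\norm u|\le\delta'/4$ on $\cS'$. For Gaussian $\Phi$, this has probability at least $1-\rho/2$ by (\ref{eq:dev}).

For an orthoprojector, take an independent $N\times M$ matrix $\Gamma$ with independent $\mathcal N(0,1/N)$ entries. The two factors in the polar decomposition of a Gaussian matrix are independent, and the orthonormal factor is uniform. Hence $(\Gamma^T\Gamma)^{1/2}\Phi$ is a Gaussian $M\times N$ matrix, and (\ref{eq:dev}) gives $|\norm{\Gamma\Phi u}-\norm u|\le\delta'/8$ on $\cS'$ with probability at least $1-\rho/4$. Next condition on $\Phi$. The width and radius of $\Phi\cS'$ are at most $\sqrt{N/M}$ times those of $\cS'$. So (\ref{eq:dev}) with $n=N$ gives $|\norm{\Gamma\Phi u}-\norm{\Phi u}|\le\delta'/8$ on $\cS'$ with probability at least $1-\rho/4$. The first claim follows.

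For the second, assume $\norm\xi=1$. In the two ensembles, $\Phi^T\xi$ is distributed as $g/\sqrt M$ and as $\sqrt{N/M}\,g/\norm g$, respectively. By Gaussian concentration, $\sup_\cS|\ip gu|\le w(\cS)+\sqrt{2\log(4/\rho)}$ with probability at least $1-\rho/4$. For orthoprojectors $N\ge M\ge C\log(2/\rho)$, so also $\norm g\ge\sqrt N/2$ with probability at least $1-\rho/4$. A union bound finishes the proof. \qed

\medskip
We now prove Theorem~\ref{thm:general}. Let $h=x-\xs$, $r=\norm h$, and $f=\Phi h+\xi$. Apply Lemma~\ref{lem:ip} with $\delta'=\delta/2$ to $\cS=U_\sigma(\xs)\cup\{h/r\}$, whose width is at most $w(U_\sigma(\xs))+1$. On the resulting event, for $u\in U_\sigma(\xs)$,
$$ |\ip f{\Phi u}-\ip hu|\le\tfrac\delta2(r+\norm\xi),\qquad
\big|\norm f^2-r^2-\norm\xi^2\big|\le\tfrac\delta2(r+\norm\xi)^2 . $$
The second inequality gives $\frac12(r+\norm\xi)\le\norm f\le2(r+\norm\xi)$, so (\ref{eq:hyp}) holds. Increasing $\sigma$ only scales down the elements of $U_\sigma(\xs)$. Thus (\ref{eq:hyp}) also holds with $\max\{\norm\eta,\sigma\}$ in place of $\sigma$, for every $\eta$. Theorem~\ref{thm:det} now gives the error bound, because $140\delta\le\eps$ and $15\delta\norm f\le\eps(r+\norm\xi)$.

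Theorem~\ref{thm:main} is the case $\sigma=0$, combined with Theorem~\ref{thm:width}.

To prove (\ref{eq:doubling}), divide $\man$ into the shells $2^j\sigma\le\norm{z-\xs}+\sigma<2^{j+1}\sigma$, $j\ge0$. At most $J=1+\log_2(1+\diam(\man)/\sigma)$ of them are nonempty. Let $X_j$ be the supremum of $|\ip g{u_z}|$ over the $j$th shell. A ball of $\man$ of radius $a$ is covered by $2^{kD}$ balls of radius $2^{-k}a$, so Dudley's inequality~\cite[Theorem 8.1.3]{V} gives
$$ \E X_j\le\frac1{2^j\sigma}\,\E\sup_{z\in\man,\ \norm{z-\xs}\le2^{j+1}\sigma}|\ip g{z-\xs}|\le C\sqrt D . $$
Each $X_j$ is a $1$-Lipschitz function of $g$. Gaussian concentration then gives $\E\max_jX_j\le C\sqrt D+\sqrt{2\log J}$. \qed

\section{Proof of Theorem~\ref{thm:param}}\label{app:param}

We use two facts about points $z,z'\in\man$ with $\norm{z-z'}=\ell$. The component of $z'-z$ normal to $\man$ at $z$ has norm at most $\ell^2/(2\tau)$~\cite[Theorem 4.18]{F}. If $\ell<2\tau$, then $d_\man(z,z')\le2\tau\arcsin(\ell/(2\tau))$~\cite[Theorem 1]{BLW}.

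Let $h=x-\xs$, $r=\norm h$, and $\delta=\eps/400$, and apply Lemma~\ref{lem:ip} to $U\cup\{h/r\}$ with $\delta'=\delta$. On the resulting event, for all $u\in U$ and all $\eta$,
\begin{equation}\label{eq:b0}
\ip{y-\Phi\xs}{\Phi u}\le\ip hu+b_0,\qquad b_0:=(1+\delta)\norm\eta+\delta(r+\norm\xi).
\end{equation}
Note that $(1+3\delta)b_0\le b$ and that $U$ contains all unit tangent vectors of $\man$.

Let $v=\xh-\xs$ and assume $\ell=\norm v>0$. Since $h$ is normal to $\man$ at $\xs$, we have $\ip hv\le r\ell^2/(2\tau)$. The minimality of $\xh$ and (\ref{eq:b0}) give
$$ (1-\delta)\ell^2\le\norm{\Phi v}^2\le2\ip{y-\Phi\xs}{\Phi v}\le r\ell^2/\tau+2b_0\ell . $$
As $r\le\tau/4$, this yields $\ell\le3b_0$. Put $\kappa=(1-\ell^2/(4\tau^2))^{1/2}$. Since $b\le\tau/4$, we have $\kappa^2\ge1-b/\tau$.

Now split $v=v_1+v_2$ into its tangent and normal components at $\xh$. Then $\norm{v_2}\le\ell^2/(2\tau)$, so $\norm{v_1}\ge\kappa\ell$ and $\ip h{v_1}\le r\ell^2/\tau$. The first-order condition at $\xh$ is $\ip{y-\Phi\xh}{\Phi v_1}=0$. Therefore
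$$ \norm{v_1}^2-\delta\ell\norm{v_1}\le\ip{\Phi v}{\Phi v_1}=\ip{y-\Phi\xs}{\Phi v_1}\le r\ell^2/\tau+b_0\norm{v_1}. $$
Dividing by $\norm{v_1}$ and using $b_0+\delta\ell\le b$ gives $\kappa\ell\le b+r\ell/(\kappa\tau)$. Finally, $\arcsin a\le a/\sqrt{1-a^2}$ for $0\le a<1$, so
$$ d_\man(\xh,\xs)\le\frac\ell\kappa\le\frac b{\kappa^2-r/\tau}\le\frac b{1-(r+b)/\tau}. $$
\qed

\section{Proof of Theorem~\ref{thm:lower1}}\label{app:lower1}

We first show that for $a\sim\mathcal N(0,I_M/M)$ and $0<\eps<1$,
\begin{equation}\label{eq:chi}
\Pr\big(\norm a<1/(1+\eps)\big)\ge\tfrac14e^{-4\eps^2M}.
\end{equation}
Let $P$ and $Q$ be the laws of $a$ and $a/(1+\eps)$. The ball in question has $Q$-measure at least $1/2$, because the median of $\chi^2_M$ is below $M$. With $s=(1-(1+\eps)^{-2})^2\le\min\{4\eps^2,9/16\}$, a Gaussian integral gives $\int(dQ/dP)^2dP=(1-s)^{-M/2}\le e^{sM}$. The Cauchy--Schwarz inequality yields (\ref{eq:chi}).

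{\em Two signals.} Let $b=(1+\eps)\sigma+\eps r$. Since $\man$ is connected, it contains two points $z_0\pm bu$ with $\norm u=1$. Put $a=\Phi u$, $\bar a=a/\norm a$, and $\Phi'=\Phi(I-uu^T)$; the matrix $\Phi'$ is independent of $a$. The subspace $W=\Phi'^T(a^\perp)$ of $u^\perp$ has dimension at most $M-1$.

Draw $h$ uniformly from the sphere of radius $r$ in $u^\perp$, independently of $\Phi$. Write $h=h_0+h_1$ with $h_0\in W$ and $h_1\perp W$, and set
$$ x_\pm=z_0+h_0\pm(bu+h_1). $$
Given $\Phi$, the reflected vector $h_0-h_1$ is uniform on the same sphere. Hence each of $x_+$ and $x_-$, taken alone, is independent of $\Phi$, and each lies within $r$ of $\man$.

Consider the three events
$$ \norm a<\frac1{1+\eps},\qquad \norm{h_1}^2\ge\Big(1-\frac{2M}N\Big)r^2,\qquad \norm{\Phi(bu+h_1)}\le\sigma . $$
When all occur, the observation $\Phi(z_0+h_0)$ arises from both $x_+$ and $x_-$ with noise of norm at most $\sigma$. Also
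$$ \tfrac14\norm{x_+-x_-}^2=b^2+\norm{h_1}^2\ge b^2+(1-2M/N)r^2, $$
so the decoder makes the stated error on at least one of the two signals.

{\em Probabilities.} The first event is covered by (\ref{eq:chi}). Given $\Phi$, we have $\E\norm{h_0}^2\le r^2M/N$, so the second event has conditional probability at least $1/2$.

For the third, $\Phi h_1=\Phi'h_1$ is orthogonal to $a^\perp$, so $\Phi h_1=\ip{\Phi'^T\bar a}{h_1}\bar a$. Given $a$, the vector $\Phi'^T\bar a$ is centered Gaussian on $u^\perp$ with covariance $I/M$, and it is independent of $(W,h)$. Thus, given $(a,h_1)$, the quantity $\norm{\Phi(bu+h_1)}$ is distributed as $\big|b\norm a+\kappa\gamma\big|$, where $\gamma\sim\mathcal N(0,1)$ and $\kappa=\norm{h_1}/\sqrt M\le\sigma$.

On the first two events, $b\norm a\le\sigma+\eps r$ and $\kappa\ge r/\sqrt{2M}$. If $r=0$, the third event is then certain. Otherwise it occurs whenever $-\gamma_0-1\le\gamma\le-\gamma_0$, where
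$$ \gamma_0=\max\{0,\,b\norm a-\sigma\}/\kappa\le\eps\sqrt{2M}. $$
This has probability at least $(2\pi)^{-1/2}e^{-\gamma_0^2-1}\ge e^{-2\eps^2M}/7$.

All three events therefore occur with probability at least $e^{-6\eps^2M}/56$. For one of the two signs, the decoder makes the stated error with probability at least half of this. That signal is independent of $\Phi$, so Fubini's theorem provides a fixed $x$. \qed

\section{Proof of Theorem~\ref{thm:lower2}}\label{app:lower2}

Given $\Phi$, call $z\in\man$ {\em good} if (\ref{eq:good}) holds at $x=z$. The set of good pairs $(\Phi,z)$ is coanalytic, hence Lebesgue measurable. If $z$ and $z'$ are both good, applying (\ref{eq:good}) to the observation $\Phi(z+z')/2$ gives
\begin{equation}\label{eq:pair}
\norm{z-z'}\le(1+\eps)\norm{\Phi(z-z')}.
\end{equation}

{\em The term $\log(1/\rho)$.} For a fixed pair of distinct points, (\ref{eq:pair}) fails with probability at most $2\rho$. By (\ref{eq:chi}), $4\eps^2M\ge\log(1/(8\rho))\ge\frac12\log(1/\rho)$. In particular $\eps^2M\ge1/2$, which we use below.

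{\em The term $K$.} We may assume $K\ge2$. Given $\Phi$, almost every good point $z$ is a Lebesgue density point of the good set. At such a point, every unit tangent vector is a limit of unit secants from $z$ to other good points. Thus $\norm v\le(1+\eps)\norm{\Phi v}$ for all tangent vectors $v$ at $z$. By Fubini's theorem, there is a fixed $K$-dimensional subspace on which this inequality holds with probability at least $0.99$.

Let $u_1,\dots,u_K$ be an orthonormal basis of that subspace. Put $a_i=\Phi u_i$, $\bar a_1=a_1/\norm{a_1}$, and
$$ \beta^2=\sum_{i\ge2}\ip{a_i}{\bar a_1}^2,\qquad
v=\Big(1+\frac\beta{\norm{a_1}}\Big)u_1-\frac1\beta\sum_{i\ge2}\ip{a_i}{\bar a_1}u_i . $$
Then $\norm v^2\ge2+2\beta/\norm{a_1}$. Also $\Phi v=a_1+a'$, where, given $a_1$, the vector $a'$ is centered Gaussian on $a_1^\perp$ with covariance $I/M$. So $M\norm{\Phi v}^2\sim\chi^2_{2M-1}$ and $M\beta^2\sim\chi^2_{K-1}$.

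The variance of $\norm{\Phi v}^2$ is at most $4/M\le8\eps^2$. By Chebyshev's inequality, $\norm{\Phi v}^2\le2+10\eps$ with probability at least $0.92$, and then $\norm{a_1}\le2$. By the Paley--Zygmund inequality, $M\beta^2\ge(K-1)/4$ with probability at least $3/16$. These two events and the event of probability $0.99$ have a common point, at which
$$ 2+\beta\le\norm v^2\le(1+\eps)^2(2+10\eps)\le2+15\eps . $$
Hence $K-1\le900\,\eps^2M$.

{\em The term $H$.} Take orthonormal vectors $z_1,\dots,z_n$. Let $\man$ be a union of $n$ round $K$-spheres of radius $1/5$, the $i$th passing through $z_i$. The spheres are more than $2/5$ apart, so $\tau=1/5$. Then $V/(\omega_K\tau^K)=n(K+1)\omega_{K+1}/\omega_K$, which lies between $n$ and $2n(K+1)$. It remains to show that $\eps^2M\ge c\log n$.

The vectors $a_i=\Phi z_i$ are independent. Let $I$ be the set of indices $i$ such that $z_i$ is good and $|\norm{a_i}^2-1|\le10\eps$. By Chebyshev's inequality, $\E|I|\ge0.95n$. For distinct $i,j\in I$, (\ref{eq:pair}) gives $\norm{a_i-a_j}^2\ge2-4\eps$. Hence $\ip{a_i}{a_j}\le12\eps$, and the cosine of the angle between $a_i$ and $a_j$ is at most $14\eps$.

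Form a graph on $\{1,\dots,n\}$ by joining $i$ and $j$ when this cosine exceeds $14\eps$. Then $I$ spans no edge. By rotation invariance, each degree is binomial with parameters $n-1$ and $p$, where
$$ p\ge\Pr\big(\mathcal N(0,1)>20\eps\sqrt M\big)\,\Pr\big(\chi^2_{M-1}\le M\big)\ge e^{-C\eps^2M}. $$
Suppose that $p\ge n^{-1/2}$ and that $n$ exceeds a suitable absolute constant. By Chernoff's inequality and a union bound, with probability at least $1/2$ all degrees lie between $\frac12(n-1)p$ and $\frac32(n-1)p$. Counting the edges that leave $I$ then gives $|I|\le3(n-|I|)$. Thus $\E|I|\le7n/8$, a contradiction. So either $n$ is bounded or $p<n^{-1/2}$, and in both cases $\eps^2M\ge c\log n$. \qed

\end{document}
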